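# Two Hubs on a Line and the Approximation Exponent of Euclidean 2-Hub Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maier, Ullmert and Hamacher gave a $(1+\varepsilon)$-approximation for the Euclidean 2-hub location problem in the plane. Its running time grows like $\varepsilon^{-2}$, a factor $\varepsilon^{-1/2}$ for each of the four hub coordinates. We ask how many of these coordinates have to be searched, and show that it is enough to search for the line through the hubs. In fixed dimension $d\ge 2$, with polyhedral feasible regions and input length $L$, this gives running time $\varepsilon^{-(d-1)}\,\mathrm{poly}(L,\log(1/\varepsilon))$. The algorithm also works if the inter-hub weight is a submodular function given by an oracle, and in that model we prove unconditionally that the exponent $d-1$ is optimal. For explicitly given traffic, a smaller exponent would give an exponential speed-up over exhaustive search for CNF satisfiability with unbounded clause width. In the plane, both lower bounds hold for unconstrained hubs. For $d\ge3$ they use hyperplanes as feasible regions.

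**Keywords:** Planar Hub Location, Approximation Scheme, Parametric Minimum Cut, Monge Property, Lower Bounds

## 1 Introduction

In a hub location problem, demand points send traffic to each other through new facilities, the hubs. Every demand point is assigned to one hub, and transport between hubs is discounted. Because of the inter-hub cost, a demand point need not be assigned to its nearest hub. For two hubs at fixed locations, the best assignment is a minimum cut. For a fixed assignment, the best locations solve a convex problem. The difficulty is to choose both together.

In [MUH18] this is done by enumerating a finite dominating set of hub pairs and computing an assignment for each pair. For Euclidean distances in the plane, the number of pairs grows like $\varepsilon^{-2}$. In this paper we ask for the right exponent.

We show that the positions of the hubs *along* the line that joins them need not be enumerated. On a fixed line, the optimal cost satisfies a Monge inequality, and an optimal assignment can be found by two nested bisections. We then construct an approximately dominating set of lines. This lowers the exponent from $2$ to $1$ in the plane, and gives exponent $d-1$ in every fixed dimension $d\geq 2$.

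We also construct small instances with almost $\varepsilon^{-(d-1)}$ nearly tied solutions, any one of which can be made the optimum. They show that the exponent is optimal, unconditionally in the submodular oracle model and under a satisfiability hypothesis for explicit instances. For $d\ge3$ these instances confine each hub to a hyperplane.

Section 2 reviews the literature, and Section 3 defines the problem. Section 4 treats hubs on a line. Section 5 derives the approximation scheme, and Section 6 proves the lower bounds. Section 7 lists open questions.

## 2 Literature Review

The planar 2-hub problem goes back to [O'K86], where it is solved numerically under the assumption that the two groups of demand points do not overlap. Such a separation is valid for the two-median problem, which has no interaction [Dre84]. An iterative location-allocation method is given in [AB92]. For two fixed hubs, the assignment can be found by linear programming [SP97]. A recent overview of continuous hub models is contained in [WGN25].

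The closest work is [MUH18]. It solves the planar problem in polynomial time for block norms and polyhedral feasible regions. Approximating the disc by a polygon with $O(\varepsilon^{-1/2})$ vertices then gives the Euclidean scheme mentioned above (Theorem 5.5 there). We know of no better dependence on $\varepsilon$, and of no earlier lower bound on its exponent.

Our algorithm uses the nestedness of minimizers under a monotone change of parameters [Top78, GGT89]. It also uses the monotonicity of row minima in Monge matrices [BKR96]. Nestedness alone does not suffice, since two hubs on a line give two parameters, and monotone two-parameter cut problems can have exponentially many minimum cuts [ALM22].

The lower bounds borrow several known devices. Placing exponentially many solutions on a parabola by geometrically scaled digits is familiar from low-rank nonconvex programming [PV91, Mat96]. Exponentially large families of parametric cuts appear in [Car83]. Products of binary variables are represented by cuts as in [Rhy70, PR75], and simulating circuits with geometrically growing capacities goes back to [GSS82]. The additional task here is to realize the digits by Euclidean distances without losing a constant factor in the exponent.

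The Strong Exponential Time Hypothesis was reported refuted in 2026, and we do not use it. We reduce from satisfiability of shallow circuits, as advocated in [AHVW16]. This covers the hypothesis of [CDL+16] that, for every $\mu>0$, CNF formulas with $n$ variables and $m$ clauses of arbitrary width cannot be decided in time $2^{(1-\mu)n}m^{O(1)}$. That hypothesis is listed as still open in [MBD+26].

## 3 Problem Definitions and Optimality Conditions

### 3.1 Preliminaries

The dimension $d\ge2$ is fixed. We write $[M]=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $e_1,\dots,e_d$ for the unit vectors.

A set function $c$ is *submodular* if $c(S\cap S')+c(S\cup S')\le c(S)+c(S')$ for all $S,S'$. Such a function has a unique smallest minimizer, which can be computed in polynomial time from a value oracle [GLS88].

### 3.2 Problem Definitions

We are given demand points $a_1,\dots,a_M\in\mathbb Q^d$, rational traffic $v_{mn}\ge0$ for $m,n\in[M]$, a rational discount factor $\alpha\in(0,1)$, and nonempty rational polyhedra $F_1,F_2\subseteq\mathbb R^d$. Put
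$$G_m=\sum_{n}(v_{mn}+v_{nm}),\qquad c(S)=\alpha\sum_{m\in S,\ n\notin S}(v_{mn}+v_{nm}).$$
We may assume $G_m>0$. An assignment is described by the set $S$ of points served by hub 2.

**Definition 3.1.** The *2-hub problem* is to minimize
$$\Phi(X,S)=\sum_{m\notin S}G_m|x_1-a_m|+\sum_{m\in S}G_m|x_2-a_m|+c(S)\,|x_1-x_2| \tag{H}$$
over $X=(x_1,x_2)\in F_1\times F_2$ and $S\subseteq[M]$. We denote the optimal value by $\Phi^*$ and the input length by $L$.

In the *oracle version*, the $G_m$ are arbitrary positive rationals, and $c$ is a nonnegative submodular function with $c(\emptyset)=c([M])=0$, given by a value oracle. In this version $L$ also bounds the encoding length of each value of $c$, written over a common denominator.

Cut functions are submodular, so the oracle version contains the explicit one.

**Remark 3.2.** An explicit instance can be specified by weights $G_m$ and undirected *links* with capacities $c_{mn}\ge0$, provided that
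$$\sum_{n\ne m}c_{mn}\le\alpha G_m\qquad\text{for all } m. \tag{1}$$
Set $v_{mn}=v_{nm}=c_{mn}/(2\alpha)$ and let $v_{mm}$ supply the rest of $G_m$. Then $c(S)$ is the capacity of the cut $S$.

Diagonal traffic can be avoided. Replace each point by two copies of half the weight, split each link equally into four, and use the leftover capacity to link the two copies. An assignment of the copies costs at least the expected cost of letting each original point follow a random copy. Hence the optimal value is unchanged.

### 3.3 Optimality Conditions

For fixed $S$, write $\Phi(X,S)=\sum_j w_j|z_j(X)|$, where $w_j\geq 0$ and each $z_j(X)$ is of the form $x_k-a_m$ or $x_2-x_1$. We use the following consequence of subdifferential calculus.

**Theorem 3.3** ([Roc72, Theorems 23.8, 23.9, 27.4]; cf. [LMP90]). *Let $X^*$ minimize $\Phi(\cdot,S)$ over $F_1\times F_2$, and let $E$ be the smallest face of $F_1\times F_2$ containing $X^*$. Then there are vectors $u_j$ with $|u_j|\le1$ and $\langle u_j,z_j(X^*)\rangle=|z_j(X^*)|$ such that*
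$$\sum_jw_j\langle u_j,\,z_j(X)-z_j(X^*)\rangle=0\qquad\text{for all }X\in E.$$

## 4 Two Hubs on a Line

In any norm, the distance to a demand point is a convex function along a line. This is the only geometric fact needed for the main result of this section.

**Definition 4.1.** Let $t_0<\dots<t_N$, with $N\ge2$, be *grid points*. Let $f_1,\dots,f_M$ be convex functions on $[t_0,t_N]$ that are affine between consecutive grid points. Let $I_1,I_2$ be closed intervals whose endpoints are grid points. The *line problem* is to minimize
$$\Phi(p,q,S)=\sum_{m\notin S}f_m(p)+\sum_{m\in S}f_m(q)+(q-p)\,c(S)$$
over $S\subseteq[M]$, $p\in I_1$ and $q\in I_2$ with $p\le q$.

Put $\varphi(p,q)=\min_S\Phi(p,q,S)$. For $p<q$, let $S(p,q)$ be the smallest minimizer. With the secant slopes $\sigma_m(p,q)=(f_m(q)-f_m(p))/(q-p)$ we have
$$\Phi(p,q,S)=\sum_{m\in[M]}f_m(p)+(q-p)\Big(c(S)+\sum_{m\in S}\sigma_m(p,q)\Big). \tag{2}$$

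**Lemma 4.2.** *If $p<q$, $p'<q'$, $p\le p'$ and $q\le q'$, then $S(p',q')\subseteq S(p,q)$.*

*Proof.* This is the argument of [Top78]. Let $g$ and $g'$ be the set functions in the large parentheses of (2) for the two pairs, with smallest minimizers $S$ and $S'$. Convexity gives $\sigma_m(p,q)\le\sigma_m(p',q')$. Together with submodularity,
$$g'(S\cap S')-g'(S')\le g(S\cap S')-g(S')\le g(S)-g(S\cup S')\le0 .$$
So $S\cap S'$ minimizes $g'$, and therefore $S'\subseteq S$. ∎

**Lemma 4.3 (Monge inequality).** *If $p\le p'<q\le q'$, then*
$$\varphi(p,q)+\varphi(p',q')\le\varphi(p,q')+\varphi(p',q).$$

*Proof.* The functions $f_m$, $\varphi(p,\cdot)$ and $\varphi(p',\cdot)$ are continuous and piecewise affine. Let $t\in(q,q')$ be a point where all of them are differentiable. Put $S=S(p,t)$ and $S'=S(p',t)$, so that $S'\subseteq S$ by Lemma 4.2.

The function $\Phi(p,\cdot,S)$ lies above $\varphi(p,\cdot)$ and touches it at $t$, so their derivatives agree there. The same holds for $p'$ and $S'$. Hence
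$$
\begin{aligned}
\partial_t\varphi(p,t)-\partial_t\varphi(p',t)&=c(S)-c(S')+\sum_{m\in S\setminus S'}f_m'(t)\\
&\ge c(S)-c(S')+\sum_{m\in S\setminus S'}\sigma_m(p',t)\ \ge\ 0 .
\end{aligned}
$$
The first inequality is convexity. The second is the optimality of $S'$ at $(p',t)$, read from (2). Integrating over $[q,q']$ gives the claim. ∎

**Theorem 4.4.** *The line problem can be solved with $O(M^2\log^2N)$ computations of sets $S(p,q)$, together with $\mathrm{poly}(M,\log N)$ arithmetic operations and evaluations of the data. If $c$ is a cut function, each $S(p,q)$ is one minimum cut computation.*

*Proof.* For fixed $S$, the objective is affine on each cell into which the grid divides the feasible set. The vertices of these cells are pairs of grid points, so we restrict $p$ and $q$ to the grid.

For fixed $S$, the objective is convex in $q$, and its minimum over the feasible $q$ is convex in $p$. Two nested binary searches therefore find the best pair $(p,q)$ for a given $S$. It remains to compute a short list of sets that contains an optimal assignment.

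We use the following observation. Suppose that a map from an interval of the grid to subsets of $[M]$ is decreasing under inclusion. Then it has at most $M+1$ values, and all of them can be found with $O(M\log N)$ evaluations. Indeed, bisect an interval whenever the values at its ends differ. At each depth, at most $M$ intervals are bisected.

For a grid point $p\in I_1$ with $p<\max I_2$, let $q(p)$ be the smallest minimizer of $\varphi(p,\cdot)$ among the grid points $q\in I_2$ with $q>p$.

*Step 1: Computing $q(p)$.* By Lemma 4.2, the observation applies to $q\mapsto S(p,q)$. For each of its values $S$, find the smallest minimizer of $\Phi(p,\cdot,S)$ by binary search. Since $\varphi(p,\cdot)$ is the minimum of these functions on the grid points considered, this determines $q(p)$.

*Step 2: $q(p)$ is nondecreasing.* Suppose that $p<p'$ and $q:=q(p')<q':=q(p)$. Then $p<p'<q<q'$. By definition, $\varphi(p,q)>\varphi(p,q')$ and $\varphi(p',q')\ge\varphi(p',q)$. The sum of these inequalities contradicts Lemma 4.3.

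*Step 3: The list.* By Step 2 and Lemma 4.2, the map $p\mapsto S(p,q(p))$ is decreasing. We find all its values with $O(M\log N)$ calls of Step 1. If an optimal grid solution has $p<q$, then one of these values is an optimal assignment. If it has $p=q$, then $\emptyset$ is an optimal assignment, so we add $\emptyset$ to the list. ∎

**Corollary 4.5.** *Restrict the hubs in (H) further to a given rational line segment. If the restricted problem is feasible, it can be solved up to an additive error $\zeta$ in time polynomial in $L$, $\log(1/\zeta)$ and the encoding length of the segment. This also holds in the oracle version.*

*Proof.* Write the segment as $o+tu$ with $t\in[0,1]$, and treat both orientations. Let $f_m(t)=G_m|o+tu-a_m|$.

Compute each required value $f_m(i/N)$ with error at most $\zeta'$ by a fixed rule, and add $2\zeta'i^2$. Rounding changes a second difference by at most $4\zeta'$, and the added term raises it by $4\zeta'$. So the piecewise affine interpolation of these rational values is convex. It differs from $f_m$ by at most $G_m|u|/N+\zeta'(1+2N^2)$.

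Multiply $c$ by a nonnegative rational approximation of $|u|$, and add the endpoints of the two feasible intervals to the grid. With $\log N$ and all precisions polynomially bounded, the objective changes by at most $\zeta/2$ everywhere. Now apply Theorem 4.4. ∎

## 5 Application to Euclidean Hub Location

If $\Phi^*=0$, then every hub in use lies on a demand point, and an optimal solution is found by enumeration. We therefore assume $\Phi^*>0$, and let $0<\varepsilon\le1$.

We can compute an integer $\Lambda$, polynomial in $L$, with the following properties:

- $\Phi^*\ge2^{-\Lambda}$;
- $\sum_mG_m+\max_Sc(S)\le2^\Lambda$;
- the demand points and the hubs of some optimal solution lie in $[-2^\Lambda,2^\Lambda]^d$.

To see this, fix $S$ and replace $|\cdot|$ by $\|\cdot\|$. The result is a linear program of polynomial size whose value differs by a factor of at most $\sqrt d$. This bounds $\Phi^*$ from both sides. A hub serving $a_m$ lies within $\Phi^*/G_m$ of it, and an unused hub may be put anywhere in its region.

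Let $\rho_0$ be the largest power of two not exceeding $\varepsilon2^{-2\Lambda}/(4d)$. Put $n=\lceil2000d^2/\sqrt\varepsilon\rceil$ and $\eta=8d/n\le\sqrt\varepsilon/(250d)$.

**Definition 5.1.** A *frame* consists of two demand points $a,b$, powers of two $\rho_1,\rho_2,\rho_3\in[\rho_0,2^{\Lambda+1}]$, and a vector $e\in\{\pm e_1,\dots,\pm e_d\}$. It defines the polytope
$$Q=\{X\in F_1\times F_2:\ \|x_1-a\|\le2\rho_1,\ \|x_2-b\|\le2\rho_2,\ \|x_2-x_1\|\le2\rho_3,\ \langle e,x_2-x_1\rangle\ge\rho_3/4\}$$
and the norm
$$\|(h_1,h_2)\|_Q=\max\{\|h_1\|/\rho_1,\ \|h_2\|/\rho_2,\ \|h_2-h_1\|/\rho_3\}.$$
A *net point* is a convex combination of at most $2d-1$ vertices of $Q$ whose coefficients are multiples of $1/n$. The set $\mathcal L$ consists of the lines through $y_1$ and $y_2$, for all net points $(y_1,y_2)$ of all frames.

The polytope $Q$ has diameter at most $4$ in its norm. By Carathéodory's theorem and rounding, every point in a face of $Q$ of dimension at most $2d-2$ is within distance $\eta$ of a net point in the same face.

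**Lemma 5.2.** *Let $X\in F_1\times F_2$ and a frame satisfy*
$$\|x_1-a\|\le\rho_1,\qquad\|x_2-b\|\le\rho_2,\qquad\rho_3/2\le\langle e,x_2-x_1\rangle=\|x_2-x_1\|\le\rho_3 .$$
*Let $E$ be the smallest face of $F_1\times F_2$ containing $X$. Then there is an $X'\in E\cap Q$ with $\|X'-X\|_Q\le51\eta$ whose two hubs lie on one line of $\mathcal L$.*

*Proof.* Every point of $F_1\times F_2$ within distance $51\eta\le1/4$ of $X$ belongs to $Q$.

We describe one step, starting from a point $Z\in Q$. Let $E_Z=E_1\times E_2$ be the smallest face of $F_1\times F_2$ containing $Z$. Call hub $k$ *free* if $\dim E_k=d$, and let $\nu$ be the number of free hubs. Then $\dim E_Z\le2d-2+\nu$.

Sliding the free hubs along the line through $z_1$ and $z_2$ gives a $\nu$-dimensional affine space $A\subseteq\operatorname{aff}E_Z$. Let $Y$ be a vertex of $A\cap Q$, and let $Q'$ be the smallest face of $Q$ containing $Y$. Since $Q\cap E_Z$ is a face of $Q$ containing $Y$, we have $Q'\subseteq E_Z$. Since $Y$ is a vertex of $A\cap Q$, the direction spaces of $Q'$ and $A$ meet only in $0$. Thus
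$$\dim Q'\le\dim E_Z-\nu\le2d-2,$$
and there is a net point $Y'\in Q'$ with $\|Y'-Y\|_Q\le\eta$.

Write $z_k=y_k+\lambda_k(y_2-y_1)$, where $\lambda_k=0$ if hub $k$ is not free. Since $Y,Z\in Q$,
$$|\lambda_k|\le16\rho_k/\rho_3,\qquad|1+\lambda_2-\lambda_1|\le8 .$$
Put $z'_k=y'_k+\lambda_k(y'_2-y'_1)$. Then $z'_1$ and $z'_2$ lie on a line of $\mathcal L$, and $\|Z'-Z\|_Q\le17\eta$.

If $Z'\in E_Z$, we stop with $X'=Z'$. Otherwise we replace $Z$ by the last point of the segment $[Z,Z']$ that lies in $E_Z$. A hub that is not free stays in $E_k$ along the whole segment, because $z'_k=y'_k\in E_k$. So a free hub has reached the boundary of its region, and $\nu$ has decreased.

Starting from $Z=X$, we stop after at most three steps, and all points from which a step starts lie in $E\cap Q$. ∎

**Theorem 5.3.** *There is a feasible solution of cost at most $(1+\varepsilon/2)\Phi^*$, with hubs in $[-2^{\Lambda+3},2^{\Lambda+3}]^d$, that has $S=\emptyset$ or has both hubs on one line of $\mathcal L$.*

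*Proof.* Let $(X^*,S^*)$ be an optimal solution with hubs in $[-2^\Lambda,2^\Lambda]^d$. If $\|x_2^*-x_1^*\|\le\rho_0$, then
$$\Phi(X^*,\emptyset)\le\Phi^*+2^\Lambda\sqrt d\,\rho_0\le(1+\varepsilon/2)\Phi^* .$$

Otherwise, let $a$ and $b$ be demand points nearest to $x_1^*$ and $x_2^*$ in the maximum norm. Round $\|x_1^*-a\|$, $\|x_2^*-b\|$ and $\|x_2^*-x_1^*\|$ up to the next powers of two $\rho_1,\rho_2,\rho_3\ge\rho_0$. For a suitable $e$, Lemma 5.2 applies and gives a point $X'$.

Consider a term $w|z|$ of $\Phi(X^*,S^*)$, with its vector $u$ from Theorem 3.3. Passing to $X'$ changes $z$ by a vector $h$ with
$$|h|\le102\sqrt d\,\eta\max\{|z|,\rho_0\}\le\tfrac12\sqrt\varepsilon\max\{|z|,\rho_0\}.$$
The remainder $|z+h|-|z|-\langle u,h\rangle$ is always at most $2|h|$. For $z\ne0$ it is also at most $|h|^2/(2|z|)$. Using the first bound if $|z|<\rho_0$ and the second otherwise, the remainder is at most $\varepsilon|z|/8+\rho_0$.

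The linear terms sum to zero by Theorem 3.3. Hence
$$\Phi(X',S^*)\le(1+\varepsilon/8)\Phi^*+2^\Lambda\rho_0\le(1+\varepsilon/2)\Phi^* .\qquad∎$$

**Algorithm 1: Approximating the 2-hub problem**

1. Set $\zeta=\varepsilon2^{-\Lambda-1}$. In steps 2 and 3, restrict the hubs to $[-2^{\Lambda+3},2^{\Lambda+3}]^d$.
2. Solve the convex problem with $S=\emptyset$ up to error $\zeta$ by the ellipsoid method [GLS88].
3. For every line in $\mathcal L$, apply Corollary 4.5 with error $\zeta/2$.
4. Evaluate all solutions found with error at most $\zeta/8$, and return the best.

**Theorem 5.4.** *For fixed $d\ge2$ and polyhedral feasible regions, a $(1+\varepsilon)$-approximate solution of (H) can be computed in time*
$$\varepsilon^{-(d-1)}\,\mathrm{poly}(L,\log(1/\varepsilon)).$$
*This also holds in the oracle version.*

*Proof.* By Theorem 5.3, Algorithm 1 returns a solution of cost at most $(1+\varepsilon/2)\Phi^*+2\zeta\le(1+2\varepsilon)\Phi^*$. We run it with $\varepsilon/2$ in place of $\varepsilon$.

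There are $O(M^2(\Lambda+\log(1/\varepsilon))^3)$ frames. Since $d$ is fixed, each polytope $Q$ has polynomially many vertices, and these can be listed in polynomial time. Each choice of $2d-1$ vertices gives at most $(n+1)^{2d-2}=O(\varepsilon^{-(d-1)})$ net points. Each line is processed in polynomial time by Corollary 4.5. ∎

## 6 Lower Bounds

In this section, $d\ge2$ and the rational discount factor $\alpha\in(0,1)$ are arbitrary but fixed. Put $X^0=(x_1^0,x_2^0)=(-e_1,e_1)$. The *standard regions* are $F_1=F_2=\mathbb R^2$ if $d=2$. If $d\ge3$, then $F_k$ is the hyperplane through $x_k^0$ orthogonal to $e_1$.

**Theorem 6.1.** *Let $\mu>0$. For arbitrarily small $\varepsilon$ there is a family of oracle instances with standard regions and $L=\mathrm{poly}(\log(1/\varepsilon))$ with the following property. Every randomized algorithm that returns a $(1+\varepsilon)$-approximate solution with probability at least $1/2$ on each of them makes at least $\varepsilon^{-(d-1)+\mu}$ queries in the worst case.*

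**Theorem 6.2.** *Let $0<\mu<1$. Suppose that explicit instances with standard regions can be $(1+\varepsilon)$-approximated in time $\varepsilon^{-(d-1)+\mu}\,\mathrm{poly}(L)$. Then satisfiability of circuits with $n$ inputs, fan-in two and depth $\Delta$ can be decided in time $2^{(1-\mu/d)n+O(\Delta)}$ times a polynomial in the circuit size. In particular, CNF formulas with $m$ clauses of arbitrary width can be decided in time $2^{(1-\mu/d)n}\,\mathrm{poly}(n,m)$.*

Both proofs use one construction. Heavy points hold the hubs near $X^0$. Light points encode $2d-2$ numbers digit by digit, and these numbers displace the line through the hubs. Links then make all correctly encoded numbers almost equally expensive. To lose nothing in the exponent, the links must cancel the geometric cost to high order.

### 6.1 The Demand Points

Fix an integer $g\ge1$, and put
$$r=2d-2,\qquad K=2^g-1,\qquad D=2g+9 .$$
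Three positive rational constants $\lambda$, $\tau\le1/10$ and $\Gamma$ are chosen later, in this order. The construction depends on a number $J$ of levels and a rational $\delta\in(0,2^{-J}]$. Asymptotic notation refers to $J\to\infty$. It is uniform in $\delta$ and may depend on all constants. Put
$$b_j=(8K)^{-j},\qquad\eta=\delta^3b_J^2 .$$
Since $b_J^2\ge2^{-(2g+6)J}\ge\delta^{D-3}$, we have $\delta^{D+1}\le\delta\eta$.

**Anchors.** Hub $k$ has the anchors $x_k^0\pm e_1/10$. If $d=2$, it also has the anchors $x_k^0\pm\tau e_2$. All anchors have weight $1$. Let $H(X)$ be the sum of the distances from the anchors to their own hubs.

On $F_1\times F_2$, the convex function $H$ has the unique minimizer $X^0$, with $H(X^0)\le4/5$. Its Hessian there is diagonal. The entries are $20$ in the *transversal* coordinates, which are those orthogonal to $e_1$. For $d=2$ there are also two *axial* coordinates, with entries $2/\tau$.

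**Pairs.** Choose a rational point $(\xi,\xi')$ on the unit circle with $0<\xi\le\alpha/8$ and $\xi'>0$. A *type* $\pi$ is a pair of positions
$$\tfrac53\xi e_1+\tfrac43\sigma\xi'e,\qquad-\tfrac53\xi e_1+\tfrac43\sigma'\xi'e,$$
where $e\in\{e_2,\dots,e_d\}$ and $\sigma,\sigma'\in\{\pm1\}$. Put $r_\pm=5/3\pm\xi$. The first position has distances $r_+$ and $r_-$ from $x_1^0$ and $x_2^0$, and the second has distances $r_-$ and $r_+$. Let $f_\pi(x)$ be the sum of the distances from $x$ to the two positions, so that $f_\pi(x_1^0)=f_\pi(x_2^0)=10/3$.

Reversing both signs groups the $2r$ types into $r$ couples. We label the two types of couple $i\in[r]$ by $(i,+)$ and $(i,-)$.

A *literal* is a triple $\ell=(\pi,j,s)$ with $j\in[J]$ and $s\in[K]$, and we put $b_\ell=b_j$. For each literal we place a demand point of weight $\delta b_\ell$ at each of the two positions of $\pi$. The first of these points is the *terminal* of $\ell$. We set $z_\ell=1$ if the terminal is assigned to hub 2, and $z_\ell=0$ otherwise.

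**Product points.** For a tuple $t$ of literals, with repetitions allowed, let $b_t$ and $z_t$ be the products of the $b_\ell$ and of the $z_\ell$ over its entries. For every tuple of length $2,\dots,D$ we place a point of weight $\Gamma\delta^2b_t$ at the origin. Its assignment variable is $y_t$.

An assignment is *anchored* if each anchor goes to its own hub. It is *proper* if, in addition, no pair is split and $y_t=z_t$ for all $t$. A proper assignment is determined by $z$.

Put
$$\beta_\pi=\sum_{\ell\text{ of type }\pi}b_\ell z_\ell\le\tfrac17,\qquad\beta=\sum_\pi\beta_\pi,\qquad\beta_0=rK\sum_{j\in[J]}b_j,\qquad p(\beta)=\sum_{i=2}^D\beta^i=\sum_tb_tz_t .$$
Let $\bar p$ be the tangent of $p$ at $\beta_0$, and let $B(z)=p(\beta)-\bar p(\beta)\ge0$.

We treat polynomials in $z$ formally, without reducing $z_\ell^2$ to $z_\ell$. If a polynomial is written as a constant plus $\sum_tP_tb_tz_t$, where $t$ runs over nonempty tuples and $P_t$ is invariant under permuting $t$, we call the $P_t$ its *normalized coefficients*.

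### 6.2 The Geometric Cost

Put $T=H(X^0)+2r\delta$, which is less than $1$ for large $J$. Define
$$U=\{X\in F_1\times F_2:\ |X-X^0|\le\delta^{1/3}\},\qquad\Psi(X,S)=\frac{\Phi(X,S)-T}{|x_1-x_2|}.$$
The difference $\Psi(X,S)-c(S)$ does not depend on the links. Let $V(z)$ be its minimum over $X\in U$ for the proper assignment given by $z$.

**Lemma 6.3.** *There is a polynomial $P(z)$ of degree at most $D$, with rational coefficients computable in polynomial time, such that $V=P+O(\delta^3B+\delta^{D+1})$ on binary vectors. It has the form*
$$P=P_0+P_1-\delta^2\sum_{i\in[r]}\kappa_i(\beta_{i,+}-\beta_{i,-})^2-\delta^2\tau q+P_2 .$$
*Here $P_0$ is a constant with $\delta\le-P_0\le2r\delta$. The form $P_1$ is linear with normalized coefficients $O(\delta^2)$, and $P_2$ has no constant term and normalized coefficients $O(\delta^3)$. The rationals $\kappa_i>0$ and the quadratic form $q$ in the $\beta_\pi$ depend only on $d$ and $\alpha$.*

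*Proof.* For a proper assignment, $\Psi(X,S)-c(S)=\psi(X;w)$, where $w=(\theta,\Omega,\Omega_0,\omega_0,(\omega_\pi)_\pi)$ and
$$
\begin{aligned}
|x_1-x_2|\,\psi(X;w)={}&H(X)-H(X^0)-\theta+\Omega\sum_\pi f_\pi(x_1)+\Omega_0|x_1|\\
&+\sum_\pi\omega_\pi\big(f_\pi(x_2)-f_\pi(x_1)\big)+\omega_0\big(|x_2|-|x_1|\big).
\end{aligned}
$$
The parameter values are
$$\theta=2r\delta,\qquad\Omega=\delta K\sum_jb_j\le\delta/7,\qquad\Omega_0=\Gamma\delta^2\sum_tb_t=O(\delta^2),$$
$$\omega_\pi=\delta\beta_\pi,\qquad\omega_0=\Gamma\delta^2p(\beta).$$

The function $\psi$ itself does not depend on $J$ or $\delta$. It is analytic near $(X^0,0)$. Its Taylor coefficients are rational, because all coordinates and distances at $X^0$ are rational. For $w=0$ it has a nondegenerate minimum at $X^0$, with Hessian $\mathcal H=\frac12\nabla^2H(X^0)$.

By the implicit function theorem, for small $w$ there is a unique minimizer in a fixed neighborhood of $X^0$, at distance $O(|w|)$ from $X^0$. For our parameter values it lies in $U$. The minimum value $W(w)$ is analytic with rational Taylor coefficients. Since $\psi$ is affine in $w$,
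$$W(w)=\psi(X^0;w)-\tfrac12\big\langle\nabla_X\psi(X^0;w),\,\mathcal H^{-1}\nabla_X\psi(X^0;w)\big\rangle+O(|w|^3). \tag{3}$$
The linear term is $-\theta/2+10r\Omega/3+\Omega_0/2$. It contains neither $\omega_0$ nor any $\omega_\pi$.

The transversal part of the gradient of $f_\pi(x_2)-f_\pi(x_1)$ at $X^0$ is
$$\tfrac43\sigma\xi'\Big(\frac1{r_+}+\frac1{r_-}\Big)(e,-e)\quad\text{if }\sigma'=\sigma,\qquad\tfrac43\sigma\xi'\Big(\frac1{r_+}-\frac1{r_-}\Big)(e,e)\quad\text{if }\sigma'=-\sigma .$$
So the types $(i,\pm)$ have transversal gradients $\pm u_i$, where $u_1,\dots,u_r$ are nonzero and pairwise orthogonal. The matrix $\mathcal H^{-1}$ is diagonal, with transversal entries $1/10$ and axial entries $\tau$. Hence the part of the quadratic term of (3) that involves only the $\omega_\pi$ is
$$-\sum_i\kappa_i(\omega_{i,+}-\omega_{i,-})^2-\tau q(\omega),$$
with $\kappa_i$ and $q$ as claimed. For $d\ge3$ we have $q=0$.

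Since $\partial W/\partial\omega_0=O(\delta)$, replacing $p(\beta)$ by $\bar p(\beta)$ in $\omega_0$ changes $W$ by $O(\delta^3B)$. After this replacement, all parameters are affine in the $\beta_\pi$ with coefficients $O(\delta)$, and those of $\omega_0$ are $O(\delta^2)$. Let $P$ be the Taylor polynomial of $W$ of degree $D$, evaluated at these parameters. The Taylor remainder is $O(\delta^{D+1})$, and the form of $P$ follows from (3). Only a fixed finite number of Taylor coefficients of $W$ is used. ∎

### 6.3 The Links

For $i\in[r]$ and $j\in[J]$ put $A_{ij}^\pm=\sum_sz_{(i,\pm),j,s}$ and $\chi_{ij}=A^+_{ij}+A^-_{ij}-K$. Define
$$E_{ij}=\chi_{ij}^2+2\sum_{\pm}\Big(\sum_{s\in[K]}(2s-1)z_{(i,\pm),j,s}-(A^\pm_{ij})^2\Big),\qquad E=\sum_{i,j}b_j^2E_{ij}.$$
Each expression in large parentheses is a nonnegative integer. It vanishes exactly if the ones form an initial segment of $[K]$.

Call $z$ *valid* if $E(z)=0$. A valid vector is determined by its digits $A^+_{ij}\in\{0,\dots,K\}$, and these are arbitrary. So there are $2^{rgJ}$ valid vectors. Each of them satisfies
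$$z_{(i,-),j,K+1-s}=1-z_{(i,+),j,s}. \tag{4}$$
Every other binary vector has $E\ge b_J^2$.

Let $\kappa=\min_i\kappa_i$ and
$$R=\sum_i\kappa_i\Big(2\sum_jb_j^2E_{ij}-\Big(\sum_jb_j\chi_{ij}\Big)^2\Big).$$

**Lemma 6.4.** *On binary vectors, $R\ge\kappa E/2$ and $B\le C_0E$, where the integer $C_0\geq 1$ depends only on $r$ and $D$. Both $R$ and $B$ vanish on valid vectors. Moreover, all quadratic normalized coefficients of $R+\sum_i\kappa_i(\beta_{i,+}-\beta_{i,-})^2$ lie in $[-2\max_i\kappa_i,\,0]$.*

*Proof.* Fix $i$, and suppose that $j$ is the first level with $\chi_{ij}\ne0$. The later levels contribute at most $K\sum_{j'>j}b_{j'}\le b_j/7$ in absolute value to $\sum_{j'}b_{j'}\chi_{ij'}$. Since $(8/7)^2<3/2$, we obtain in all cases
$$\Big(\sum_jb_j\chi_{ij}\Big)^2\le\frac32\sum_jb_j^2E_{ij}.$$
This gives $R\ge\kappa E/2$, and $R=0$ on valid vectors.

Since $\beta-\beta_0=\sum_{i,j}b_j\chi_{ij}$, it also gives $(\beta-\beta_0)^2\le\frac32rE$. The bound on $B$ follows because $p''$ is bounded on $[0,2r/7]$.

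The quadratic part of $E_{ij}$ is $-(A_{ij}^+-A_{ij}^-)^2$. Hence the quadratic part belonging to $i$ in the last claim is $\kappa_i$ times
$$-4\beta_{i,+}\beta_{i,-}-2\sum_jb_j^2(A^+_{ij}-A^-_{ij})^2=-2\sum_jb_j^2\big((A_{ij}^+)^2+(A_{ij}^-)^2\big)-4\sum_{j\ne j'}b_jb_{j'}A^+_{ij}A^-_{ij'} .$$
The normalized coefficients on the right are $0$ or $-2$. ∎

Choose $\lambda=\kappa/(4C_0)$. Then choose $\tau$ so small that all normalized coefficients of $\tau q$ have absolute value at most $\lambda/4$. We want the cut capacity of a proper assignment to be
$$C(z)=-P(z)+\delta^2\big(R(z)-\lambda B(z)\big).$$
All normalized coefficients of $B$ for tuples of length $2,\dots,D$ equal $1$. By Lemmas 6.3 and 6.4, for large $J$ the nonlinear part of $C$ is therefore
$$-\delta^2\sum_tw_tb_tz_t\qquad\text{with}\qquad\lambda/2\le w_t\le C_1:=2\max_i\kappa_i+2\lambda .$$
The constant $C_1$ does not depend on $\Gamma$, so we may set $\Gamma=4DC_1/\alpha$. The linear normalized coefficients of $C$ are $O(\delta^2)$, and its constant term is $-P_0+O(\delta^2)$.

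For each tuple $t=(\ell_1,\dots,\ell_k)$ of length at least two, replace $-z_t$ in $C$ by
$$y_t\Big(-1+2\sum_{i=1}^k(1-z_{\ell_i})\Big). \tag{5}$$
This equals $-z_t$ if $y_t=z_t$, and is larger by at least $1$ otherwise. The result is a quadratic polynomial in $(z,y)$ in which all products have nonpositive coefficients.

Such a polynomial is turned into links as follows. Fix one anchor of each hub.

- Write each product $-wyz$ as $\frac w2(|y-z|-y-z)$. The first summand is a link of capacity $w/2$.
- After collecting linear terms, realize $wy$ with $w>0$ by a link to the anchor of hub 1.
- Write $-wy$ with $w>0$ as $w(1-y)-w$, and realize the first summand by a link to the anchor of hub 2.
- Realize the remaining constant by the *anchor link*, which joins the two fixed anchors.

In our case the anchor link has capacity $-P_0+O(\delta^2)\ge\delta/2$. Finally, join the two points of each pair $\ell$ by a link of capacity $\alpha\delta b_\ell/2$.

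We check (1). The total capacity at the product point $t$ is at most $2DC_1\delta^2b_t$, which is half of its allowance. At a point of the pair $\ell$ it is $\alpha\delta b_\ell/2+O(\delta^2b_\ell)$, since $\sum_{t\ni\ell}b_t=O(b_\ell)$. At an anchor it is $O(\delta)$. So for large $J$, every point uses at most three quarters of its allowance. The instance has size polynomial in $J$ and the encoding length of $\delta$.

**Lemma 6.5.** *For large $J$ the following hold.*

*(i) Every feasible solution of cost at most $T$ is anchored and has $X\in U$, after exchanging the hubs if necessary when $d=2$. This remains true if demand points are added and $c$ is replaced by any nonnegative function invariant under complementation.*

*(ii) Let $\Psi^*(z)$ be the minimum of $\Psi$ over $X\in U$ and all anchored assignments with terminal values $z$. Then $\Psi^*(z)=O(\delta\eta)$ if $z$ is valid, and $\Psi^*(z)\ge\kappa\eta/(10\delta)$ otherwise.*

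*Proof.* (i) Anchors of different hubs are more than $1>T$ apart, so they cannot share a hub. Thus each hub serves exactly one group of anchors. For $d\ge3$, the regions force this to be its own group. For $d=2$ we exchange the hubs if necessary. Then $H(X)\le T=H(X^0)+O(\delta)$. Since $H$ is convex with a nondegenerate minimum, $|X-X^0|=O(\sqrt\delta)$.

(ii) Let $X\in U$. If the pair $\ell$ is split, move its second point to the hub of its terminal. This lowers $c$ by $\alpha\delta b_\ell/2$ and changes the rest of $\Psi$ by at most $(\xi+o(1))\delta b_\ell$.

If $y_t\ne z_t$, reassign the product point $t$. By (5), this lowers $c$ by at least $\lambda\delta^2b_t/2$. It changes the rest of $\Psi$ by $O(\delta^{1/3}\cdot\delta^2b_t)$.

Both moves lower $\Psi$ and preserve $z$. So the minimum is attained by the proper assignment, and
$$\Psi^*(z)=V(z)+C(z)=\delta^2(R-\lambda B)+O(\delta^3B+\delta\eta).$$
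For valid $z$ this is $O(\delta\eta)$. For other $z$, Lemma 6.4 bounds it from below by $(\kappa/4-O(\delta))\delta^2E-O(\delta\eta)$, where $\delta^2E\ge\delta^2b_J^2=\eta/\delta$. ∎

### 6.4 Proofs of the Lower Bounds

*Proof of Theorem 6.1.* Take $\delta=2^{-J}$. There are $n_0=2rKJ$ terminals, and a valid vector has exactly $n_0/2$ ones. Link any two terminals with capacity $\eta$, and lower the capacity of the anchor link by $\eta n_0^2/4$. Call the resulting cut function $c_0$. This change leaves $\Psi^*(z)$ unchanged for valid $z$, and alters it by $O(\eta J^2)=o(\eta/\delta)$ for other $z$.

For a valid vector $z^*$, define $c_{z^*}(S)=c_0(S)-\eta$ if the terminal values of $S$ are $z^*$ or $\mathbf 1-z^*$, and $c_{z^*}(S)=c_0(S)$ otherwise. The cut function of the complete graph on the terminals has all mixed second differences equal to $-2\eta$. Lowering two of its values by $\eta$ raises such a difference by at most $2\eta$. Hence $c_{z^*}$ is submodular. It is also nonnegative, invariant under complementation, and zero on $\emptyset$.

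On $U$ we have $|x_1-x_2|=2+o(1)$. By Lemma 6.5, the instance with $c_{z^*}$ has $\Phi^*\le T-\eta$, while every solution with terminal values other than $z^*$ and $\mathbf 1-z^*$ costs at least $T-\eta/2$. Put $\varepsilon=\eta/2$. Since $T<1$, every $(1+\varepsilon)$-approximate solution has one of these two terminal patterns.

Choose $z^*$ uniformly among the $N=2^{rgJ}$ valid vectors. Fix the random bits of an algorithm that makes at most $s$ queries, and run it on $c_0$ for at most $s$ queries. Each query, and the output, matches at most two choices of $z^*$. For every other choice, the run on $c_{z^*}$ is identical and fails. So the success probability is at most $2(s+1)/N$, which forces $s\ge N/4-1$.

Finally,
$$1/\eta\le2^{(2g+9)J}=N^{(1+9/(2g))/(d-1)} .$$
Choosing $g$ large, and then letting $J\to\infty$, proves the theorem. ∎

*Proof of Theorem 6.2.* We may assume that $n$ is large, that the circuit consists of AND and NOT gates, and that every gate leads to the output. Put $J=\lceil n/(rg)\rceil$.

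Precede the circuit by circuits of constant size that convert each digit, given in unary by the variables $z_{(i,+),j,s}$, into $g$ bits. The valid vectors then produce all inputs of the original circuit. The depth is now $\Delta+O(1)$.

Represent each wire by a pair $(y,\bar y)$ of binary variables, intended to be its value and its negation. Input wires use the terminals paired in (4), and a NOT gate exchanges the two variables. An AND gate $\gamma$ with inputs $(y_1,\bar y_1)$ and $(y_2,\bar y_2)$ gets new variables $(y,\bar y)$ and the penalty
$$h_\gamma=y(3-2y_1-2y_2)+(1-\bar y)(2\bar y_1+2\bar y_2-1)+2y_1(1-\bar y_2).$$
All products have negative coefficients, and always $h_\gamma\ge-2$. If both input pairs are complementary, then $h_\gamma=0$ for the correct output pair and $h_\gamma\ge1$ for the other three.

Put $w_\gamma=1+3\sum_{\gamma'}w_{\gamma'}$, where the sum runs over the AND gates that read $\gamma$, possibly through NOT gates. Define
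$$h=\sum_\gamma w_\gamma h_\gamma-y_{\rm out},$$
where $y_{\rm out}$ is the first variable of the output wire.

Let $z$ be valid. Call a gate *wrong* if its pair differs from the one obtained by evaluating the circuit on $z$. Then $h_\gamma\ge\mathbf 1[\gamma\text{ is wrong}]-3\cdot\mathbf 1[\gamma\text{ reads a wrong gate}]$. By the choice of the weights, $\sum_\gamma w_\gamma h_\gamma$ is at least the number of wrong gates. So the minimum of $h$ over the new variables is $-1$ if the circuit accepts $z$, and $0$ otherwise.

The circuit has $2^{O(\Delta+1)}$ directed paths, and $\sum_\gamma w_\gamma$ counts the paths between AND gates with weight at most $3^{\Delta+O(1)}$ each. Hence the sum $Z\ge1$ of the absolute values of the coefficients of $h$ is $2^{O(\Delta+1)}$.

Build the instance of Sections 6.1–6.3 with $\delta=2^{-J}Z^{-4}$. Add a point at the origin for each new variable, and realize $\eta h$ by links as in Section 6.3. Give each new point the least weight allowed by (1). The total new weight $G'$ and the total new capacity are $O(\eta Z)=o(\delta b_J)$. So (1) still holds at the terminals and anchors.

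For $X\in U$, and however the new points are assigned, their distances to the hubs contribute
$$G'/2+O(\eta Z\delta^{1/3})=G'/2+o(\eta)$$
to $\Psi$. Lower the capacity of the anchor link by $G'/2$; it remains positive. Altogether, $\Psi^*(z)$ has changed by $\eta\min h+o(\eta)$, where the minimum is over the new variables. Since $Z=o(1/\delta)$, it remains positive for invalid $z$.

By Lemma 6.5, $\Phi^*\le T-\eta$ if the circuit is satisfiable, and $\Phi^*\ge T-\eta/2$ if it is not. The two cases are distinguished by computing a $(1+\eta/4)$-approximate solution and evaluating its cost with error at most $\eta/16$.

The instance is built in time $\mathrm{poly}(n)2^{O(\Delta)}$, and
$$\log_2(1/\eta)\le(2g+9)J+O(\Delta+1)\le\Big(1+\frac9{2g}\Big)\frac n{d-1}+O(\Delta+1).$$
For large $g$ we have $(1+\frac9{2g})(1-\frac\mu{d-1})<1-\frac\mu d$, which gives the stated running time. A CNF formula is a circuit of fan-in two and depth $O(\log(nm))$. ∎

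## 7 Conclusion and Future Research

To approximate the Euclidean 2-hub problem in fixed dimension, it suffices to search for the line through the hubs. This gives the exponent $d-1$ in $1/\varepsilon$, and in the plane it improves the exponent from $2$ to $1$. For the problem with polyhedral feasible regions, this exponent is optimal in the oracle model. For explicit instances, its optimality is conditional on the satisfiability hypothesis of Section 2.

Three questions remain. For $d\ge3$ our lower bounds use feasible regions, and we do not know the exponent of the unconstrained problem. We have not optimized the polynomial factor in Theorem 5.4, so the improvement over [MUH18] concerns the dependence on $\varepsilon$. Finally, Theorem 4.4 applies to distances in any norm, whereas Theorem 5.3 uses the smoothness of the Euclidean norm. It would be interesting to know how the exponent depends on the unit ball.
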